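# Smoothing the Landscape Has a Critical Radius

Claude

*Autonomous unpublished manuscript*

### A Sharp Threshold for Spurious Minima in Single Index Models

**Abstract.** Damian, Nichani, Ge and Lee showed that online SGD learns a Gaussian single index model with information exponent $k$ from $\tilde O(d^{k/2})$ samples once the loss is smoothed at radius $\lambda=d^{1/4}$. We ask whether this smoothing removes the spurious local minima of the empirical loss. For odd $k\ge3$ and bounded smooth activations, the answer changes at an explicit critical radius $\lambda_c=(\tau_kd)^{1/4}$, where $\tau_3=1$ and $\tau_5=1+\sqrt2$. Below $\lambda_c$, exponentially many spurious minima survive until $n\asymp d^k\lambda^{-2k+2}$. Above $\lambda_c$, the threshold is $d^{(k-1)/2}\lambda^2$ up to logarithms. The number of samples needed for a benign landscape therefore drops from $d^{(k+1)/2}$ to $\tilde O(d^{k/2})$ as $\lambda$ crosses $\lambda_c$, and rises again with further smoothing.

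## 1 Introduction

A common way to make a nonconvex loss easier to optimize is to average it over random perturbations of the parameter. The usual explanation is that averaging erases bad local minima. In high dimensional statistical problems this is hard to check, because the minima come from sampling noise and there may be exponentially many of them.

Single index models are a setting in which the benefit of smoothing is known precisely. If the link function has information exponent $k\ge3$, online SGD needs about $d^{k-1}$ samples [2]. Damian, Nichani, Ge and Lee [1] proved that smoothing at radius $\lambda\in[1,d^{1/4}]$ lowers this to $\tilde O(d^{k-1}\lambda^{-2k+4})$. At $\lambda=d^{1/4}$ this meets the correlational statistical query (CSQ) lower bound $d^{k/2}$. Their proof follows one trajectory and uses a fresh sample at each step, so it does not describe the smoothed loss of a fixed dataset. We ask:

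> *How much smoothing, and how many samples, does it take for the smoothed empirical loss to have no spurious local minima?*

The SGD rate is continuous in $\lambda$, and one might expect the same here. Theorem 1 shows that for odd $k$ the answer is discontinuous. Take $k=3$. At $\lambda=1.01\,d^{1/4}$, the loss built from $\tilde O(d^{3/2})$ samples has exactly two critical points. At $\lambda=0.99\,d^{1/4}$, the same data give exponentially many spurious minima, which persist until $n\asymp d^2$. The jump occurs because smoothing changes the correlations of the noise. Past a critical radius, the noise by itself has only one local minimum, and a much weaker signal removes it.

Section 3 describes the setting and Section 4 states the results. Section 5 explains the thresholds heuristically, and Section 6 compares them with those of SGD and the partial trace estimator. Full proofs are in the appendices.

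## 2 Related Work

Several algorithms now learn single index models from about $d^{k/2}$ samples, including partial trace methods [5], networks trained with weight perturbations [6], and averaged Langevin dynamics [7]. Joshi et al. [8] observed that smoothing emphasizes low degree harmonics and uses the norm of the input. These works analyze particular estimators and do not locate all critical points.

The closest work on smoothed landscapes concerns tensor PCA. For order $3$, Anandkumar et al. [3] found a transition along the homotopy path between radii far above and far below a threshold, assuming an independence conjecture. Biroli et al. [4] treated higher orders heuristically, using critical point counts for the unsmoothed loss [13, 14].

For empirical losses, uniform convergence [10] applies when the population critical points are nondegenerate with a fixed margin, which fails near the equator here. Bietti et al. [9] analyze gradient flow from a random start with $\tilde O(d^k)$ samples. Kac–Rice methods [11, 12] give expected counts when $n\asymp d$. We know of no earlier matching upper and lower bounds for the disappearance of spurious minima from the smoothed loss.

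Our proof draws on spherical spin glasses. The trivialization criterion $\xi'(1)>\xi''(1)$ is due to Fyodorov [15] and Belius et al. [16]. Huang and Sellke [17] extended it to approximate critical points, and Lemma 6 is a version of their result for mixtures without a quadratic term. Lemma 7 is a case of the second moment theorem of Belius and Schmidt [19], which builds on Subag [18]. We include short proofs of both lemmas. Proposition 8 constructs stable maxima in an external field, which were predicted for pure models in [14]. It borrows the band decomposition of [20]. The comparison with a Gaussian field adapts the interpolation in [21] (see also [22]), and Lemma 10 is a leave-one-out argument in the spirit of [25].

## 3 Setting

### 3.1 Data distribution and activation

We observe $n$ independent samples
$$x_i\sim N(0,I_d),\qquad y_i=\sigma_\star(w^\star\cdot x_i)+\epsilon_i,\qquad \epsilon_i\sim N(0,\varsigma^2),$$
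where $w^\star\in S^{d-1}$, the link $\sigma_\star$ has polynomial growth, $\varsigma\ge0$, and $\mathbb Ey^2=1$. The model is $\sigma(w\cdot x)$. With $Z\sim N(0,1)$, let $c_j=\mathbb E[\sigma(Z)He_j(Z)]$, and define $c_j^\star$ from $\sigma_\star$ in the same way. The *information exponent* is the least $j\ge1$ with a nonzero coefficient.

**Assumption 1.** The activation $\sigma$ and each of its derivatives are bounded. Both $\sigma$ and $\sigma_\star$ have information exponent $k\ge3$, and $c_kc_k^\star>0$.

For example, $\sigma=\sigma_\star\propto\sin t-\frac12e^{3/2}\sin2t$ has $k=3$.

### 3.2 The smoothed empirical loss

We use the correlation loss and the smoothing operator of [1]. For $w\in S^{d-1}$, let $z$ be a uniform unit vector orthogonal to $w$, and put
$$\widehat L_\lambda(w):=1-\frac1n\sum_{i=1}^ny_i\,\mathbb E_z\,\sigma(w_z\cdot x_i),\qquad w_z:=\frac{w+\lambda z}{\sqrt{1+\lambda^2}}.$$

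**Assumption 2.** As $d\to\infty$, we have $\lambda\to\infty$, $\lambda=o(\sqrt d)$, and $\lambda^4/d\to\tau\in[0,\infty]$. Also $d^{k/2}\log^Cd\le n\le d^{O(1)}$ for a sufficiently large constant $C$.

### 3.3 The critical radius

**Definition 1.** For odd $k$, let $\tau_k$ be the unique positive solution of
$$\mathbb E(1+\sqrt\tau Z)^{k-1}=(k-1)\,\mathbb E(1+\sqrt\tau Z)^{k-2}.$$
The *critical radius* is $\lambda_c:=(\tau_kd)^{1/4}$.

**Example 1.** For $k=3$ the equation is $1+\tau=2$, so $\tau_3=1$. For $k=5$ it is $1+6\tau+3\tau^2=4+12\tau$, so $\tau_5=1+\sqrt2$. Lemma 13 shows that $\tau_k>1$ for all odd $k\ge5$.

## 4 Main Results

Both theorems are under Assumptions 1 and 2, and their conclusions hold with probability tending to $1$.

**Theorem 1.** *Let $k$ be odd and $\tau\ne\tau_k$. Define*
$$n^\star:=\begin{cases}d^k\lambda^{-2k+2}&\tau<\tau_k,\\ d^{(k-1)/2}\lambda^2&\tau>\tau_k.\end{cases}$$

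*(a) If $n/n^\star\to\infty$, then $\widehat L_\lambda$ has exactly two critical points: a minimum within $o(1)$ of $w^\star$ and a maximum within $o(1)$ of $-w^\star$. If $\tau<\infty$, these distances are $O(\sqrt{d/n})$.*

*(b) If $n/n^\star\to0$, then $\widehat L_\lambda$ has a local minimum with $w\cdot w^\star=o(1)$. If $\tau<\tau_k$, it has at least $e^{cd}$ such minima at pairwise distance at least $c$, for a constant $c>0$.*

This gives the following phase diagram.

| Radius $\lambda$ | Samples that remove all spurious minima |
|---|---|
| $d^a$, $0<a<1/4$ | $d^{k-(2k-2)a}$ |
| $(1-\varepsilon)\lambda_c$ | $d^{(k+1)/2}$ |
| $(1+\varepsilon)\lambda_c$ | $\tilde O(d^{k/2})$ |
| $d^a$, $1/4<a<1/2$ | $d^{(k-1)/2+2a}$ |

The first, second and fourth rows are two-sided thresholds with no logarithmic loss. The third row is an upper bound that matches the CSQ bound of [1] up to logarithms. There, gradient flow on one fixed loss reaches error $O(\sqrt{d/n})$ from every initialization except the maximum. The critical radius does not depend on the activation, the link or the noise level, except through $k$.

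For even $k$, no minimum constant in the radius is needed.

**Theorem 2.** *Let $k$ be even, $\tau<\infty$, and $n/(d^{k-1}\lambda^{-2k+4})\to\infty$. Then $\widehat L_\lambda$ has exactly two local minima, within $O(\sqrt{d/n})$ of $w^\star$ and $-w^\star$.*

## 5 Proof Sketch

This section is heuristic. We first separate signal from noise, and then treat the two sides of the critical radius.

### 5.1 Signal and noise

Let $\alpha=w\cdot w^\star$ and $\omega=\lambda/\sqrt d$. After rescaling, minimizing $\widehat L_\lambda$ means maximizing $f(\alpha)+H(w)$. The noise $H$ has gradient and Hessian of order one. The signal satisfies $f'(\alpha)\asymp M(|\alpha|+\omega)^{k-1}$, where $M\asymp\sqrt{n/d}$ if $\tau<\infty$.

Independent perturbations of two points with overlap $q$ have overlap about $\lambda^{-2}(q+\sqrt\tau Z)$. On the equator, $H$ thus resembles a Gaussian field with covariance proportional to
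$$\xi(q):=\frac{\mathbb E(q+\sqrt\tau Z)^k}{\mathbb E(1+\sqrt\tau Z)^k}.$$
For odd $k$ and $\tau=\infty$ we set $\xi(q)=q$. For odd $k$ the linear term of $\xi$ acts as an external field that grows with $\tau$. The Gaussian field has only two critical points when $\xi'(1)>\xi''(1)$, which is the condition $\tau>\tau_k$.

### 5.2 Below the critical radius

Here the noise has exponentially many stable maxima on the equator. Its slope towards $w^\star$ is small at a typical one. Among exponentially many, however, some have slope below $-\delta$ for a constant $\delta>0$. These survive until $f'(0)\asymp M\omega^{k-1}$ is of order one, that is, until $n\asymp d^k\lambda^{-2k+2}$.

### 5.3 Above the critical radius

Now the noise has just two critical points on the equator, and its slope at both is $O(\omega)$. A critical point at latitude $\alpha$ must lie within $O(|\alpha|)$ of one of them. It therefore satisfies
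$$M(|\alpha|+\omega)^{k-1}\lesssim|\alpha|+\omega.$$
This is impossible once $M\omega^{k-2}\to\infty$. We have gained a factor $\omega$ in signal strength, which at $\lambda\asymp d^{1/4}$ is a factor $\sqrt d$ in samples.

## 6 Discussion

### 6.1 Online SGD

The range $\lambda\le d^{1/4}$ of [1] is subcritical for every odd $k\ge5$. For $k=3$ its endpoint is exactly critical. In the subcritical part of that range, spurious minima persist until the sample size is about $d/\lambda^2\ge\sqrt d$ times what smoothed SGD needs. Smoothed SGD thus succeeds while the smoothed empirical landscape is still rough, as gradient flow does in the matrix-tensor model of [23].

### 6.2 The partial trace estimator

For odd $k$, the limit $\lambda\to\infty$ corresponds to the partial trace estimator, which succeeds by itself with $d^{(k+1)/2}$ samples [1, Section 7]. The threshold $d^{(k-1)/2}\lambda^2$ approaches this value as $\lambda$ approaches $\sqrt d$. Among the radii we consider, a benign landscape at $n=d^{k/2+o(1)}$ requires $\lambda=d^{1/4+o(1)}$.

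### 6.3 Limitations

We do not treat $\tau=\tau_k$ or bounded $\lambda$, and we prove no lower bound for even $k$. The target may be a polynomial, but the activation may not. For $\sigma=He_k$, one sample changes the noise by far more than a constant near $w=x_i/\|x_i\|$ when $n\approx d^{k/2}$ and $\lambda\asymp d^{1/4}$, so Lemma 4 fails.

## A Background and Notation

### A.1 Notation

We write $\partial$ for Euclidean derivatives and $\nabla$ for spherical ones. An event holds *with high probability* (w.h.p.) if it fails with probability $O(d^{-K})$ for every $K$. We write $X=O_*(a)$ if $\|X\|_{L^p}\le C_pa$ for every $p$.

Adding a constant to $\sigma$ does not move the critical points, so we take $c_0=0$. Set
$$\rho=(1+\lambda^2)^{-1/2},\quad\theta=\rho^2+d^{-1/2},\quad\kappa^2=\frac{c_k^2}{k!}\mathbb E\Big(\rho^2+\frac Z{\sqrt d}\Big)^k,\quad M=\sqrt{\frac nd}\,\frac{\rho^k}\kappa.$$
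In both theorems $\kappa^2\asymp\rho^2\theta^{k-1}$. With $\omega=\lambda/\sqrt d$, this gives
$$\sqrt{n/n^\star}\asymp\begin{cases}M\omega^{k-1}&\tau<\tau_k,\\M\omega^{k-2}&\tau>\tau_k.\end{cases}\tag{1}$$

For a function $X$ of one sample, let $\mathbb S[X]=(nd)^{-1/2}\sum_{i}(X(x_i,y_i)-\mathbb EX)$. Put $\phi_w(x)=\kappa^{-1}\mathbb E_z\sigma(w_z\cdot x)$. We study the maxima of
$$\Phi:=\kappa^{-1}\sqrt{n/d}\,(1-\widehat L_\lambda)=f(\alpha)+H(w),\qquad f(\alpha)=\sqrt{n/d}\,\mathbb E[y\phi_w],\quad H(w)=\mathbb S[y\phi_w].$$
We identify the equator $\{\alpha=0\}$ with $S^{N-1}$, where $N=d-1$. On it, $H_0$ is the restriction of $H$ and $H_1=w^\star\cdot\nabla H$. We also write $\zeta=w^\star\cdot x$ and $s=(\|x\|^2-d)/\sqrt d$.

The spherical Stein identity of [1] is $\mathbb E_{S^{m-1}}[z_1g(z_1)]=\mathbb E_{S^{m+1}}[g'(z_1)]/m$. It implies
$$\partial_v\,\mathbb E_{S^{m-1}}\,g(a+\sqrt v\,z_1)=\tfrac1{2m}\,\mathbb E_{S^{m+1}}\,g''(a+\sqrt v\,z_1).\tag{2}$$

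### A.2 Gaussian fields on the sphere

In this subsection $\xi$ is any polynomial with nonnegative coefficients, $B=\xi'(1)$ and $F=\xi''(1)>0$. Let $G$ be the centered Gaussian polynomial on $\mathbb R^N$ with covariance $\xi(w\cdot w')/N$. We use three standard facts [16, 17, 24].

**(G1)** $G$ is a linear image of a standard Gaussian vector, and this map is $O(N^{-1/2})$-Lipschitz into $C^3$ of the unit ball. Also $\|G\|_{C^3}\le C$ with probability $1-e^{-N}$. Both statements hold for the centered part of $G$ after linear conditioning, the second by Anderson's inequality.

**(G2)** At a fixed unit vector $w$, we have $\nabla G\sim N(0,BI/N)$, the radial derivative $\gamma=w\cdot\partial G$ is $N(0,(B+F)/N)$, and $\nabla^2G=\sqrt FW-\gamma I$. Here $W$ is a GOE matrix whose limiting spectral law $\mu_{\rm sc}$ has support $[-2,2]$. The variables $\nabla G,\gamma,W$ are independent, and $\mathbb P(\|W\|>2+\varepsilon)\le e^{-c(\varepsilon)N}$.

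**(G3)** Let $\det_\iota A=|\det(A+i\iota I)|\ge|\det A|$. For fixed $\iota>0$ and $p\ge1$, locally uniformly in $\gamma$,
$$N^{-1}\log\|{\det}_\iota(\sqrt FW-\gamma I)\|_{L^p}\to\int\log|\gamma-\sqrt Ft+i\iota|\,\mu_{\rm sc}(dt).$$

Define
$$\Sigma(\gamma)=\tfrac12-\tfrac12\log B-\frac{\gamma^2}{2(B+F)}+\int\log|\gamma-\sqrt Ft|\,\mu_{\rm sc}(dt).$$
Suppose that an event has probability at most $e^{-cN}$, with $c\ge0$, given $\nabla G(w)=0$ and any value of $\gamma$ in a closed set $J$. The Kac–Rice formula, Cauchy–Schwarz and (G3) give
$$\mathbb E\,\#\{\text{critical points with }\gamma\in J\text{ at which the event occurs}\}\le e^{N\sup_J\Sigma-cN/2+o(N)}.\tag{3}$$

The integral in $\Sigma$ has derivative $\gamma/2F$ on $[0,2\sqrt F]$. At $\gamma=1/t+Ft$ with $0<t\le F^{-1/2}$, it equals $Ft^2/2-\log t$. Consequently:

- If $B>F$, then $\Sigma\le0$, with equality only at $\pm\gamma_*$, where $\gamma_*=(B+F)/\sqrt B>2\sqrt F$.
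- If $B<F$, then $\Sigma(2\sqrt F)=\frac12\log\frac FB-\frac{F-B}{F+B}>0$.

## B Proofs of Theorems 1 and 2

Section B.1 computes the smoothed activation and the signal. Section B.2 compares the noise with a Gaussian field, and Section B.3 analyzes that field. Section B.4 bounds the slope of the noise, and Section B.5 combines these results.

### B.1 Computing the smoothed activation and the signal

**Lemma 1.** *Uniformly in $w,w'\in S^{d-1}$, we have $\mathbb E[\phi_w\phi_{w'}]\to\xi(w\cdot w')$, with $\xi$ as in Section 5.1.*

*Proof.* Let $q=w\cdot w'$ and $R=w_z\cdot w'_{z'}$, with $z,z'$ independent. By Hermite orthogonality, $\kappa^2\mathbb E[\phi_w\phi_{w'}]=\sum_{j\ge k}c_j^2\,\mathbb ER^j/j!$. We have $R=\rho^2q+U+U'$, where
$$U=(1-\rho^2)\,z\cdot z',\qquad U'=\rho\sqrt{1-\rho^2}\,(w\cdot z'+z\cdot w')=O_*(\rho d^{-1/2}).$$
The moments of $\sqrt d\,U$ converge uniformly to those of $Z$. Since $|R|\le1$, the terms with $j>k$ total $O(\mathbb E|R|^{k+1})=O(\theta^{k+1})$. This is $o(\kappa^2)$, because $\theta/\rho\asymp\rho+\omega\to0$.

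Now expand $\mathbb ER^k$. The sign symmetries of $z$ and $z'$ eliminate the odd moments of $U$ and all terms linear in $U'$. The remaining terms containing $U'$ are $O(\rho^2d^{-1}\theta^{k-2})=o(\kappa^2)$. Hence $\mathbb ER^k=\mathbb E(\rho^2q+Z/\sqrt d)^k+o(\kappa^2)$. ∎

**Lemma 2.** *We have $\phi_w(x)=\phi(w\cdot x,s)$ for a smooth function $\phi$ on the convex set $\{(u,s):u^2\le d+s\sqrt d\}$. With constants depending on the order of differentiation:*

1. *Every partial derivative of $\phi$ is bounded by $C(1+|u|+|s|)^C$.*
2. *For odd $k$, the part of $\phi$ that is even in $u$ obeys the same bounds multiplied by $\rho+\omega$.*
3. *If $|s|\le\log d$ and $j\ge2$, then $|\partial_u^j\phi|\le Cd^{(k-2)/4}$.*

*Proof.* With $z\sim S^{d-2}$, we have $\kappa\phi=\mathbb E\,\sigma(a+\sqrt{(d-1)v}\,z_1)$, where
$$a=\rho u,\qquad v=(1-\rho^2)\frac{d+s\sqrt d-u^2}{d-1}.$$
By (2), all derivatives in $(a,v)$ are bounded uniformly in $d$. Since $d^{-1/2}\lesssim\rho$, each derivative of $\kappa\phi$ of order $j$ in $(u,s)$ is $O(\rho^j(1+|u|/\sqrt d)^j)$. Part 3 follows from $\rho^2/\kappa\lesssim\theta^{-(k-2)/2}\le d^{(k-2)/4}$.

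Let $P$ be the degree $k$ Taylor polynomial of $\kappa\phi$ at the origin. Every derivative of $\kappa\phi-P$ is bounded by $C\rho^{k+1}(1+|u|+|s|)^C$. As $\rho^k\lesssim\kappa$, Lemma 1 gives $\|P(w\cdot x,s)\|_{L^2}\lesssim\kappa$. The pair $(w\cdot x,s)$ converges in moments to a nondegenerate Gaussian, so the coefficients of $P$ are $O(\kappa)$. This proves part 1.

The even part of $\kappa\phi$ is the smoothing of the even part of $\sigma$, whose Hermite coefficients vanish up to degree $k$. Its $L^2$ norm is $O(\theta^{(k+1)/2})=O(\kappa(\rho+\omega))$. The same Taylor argument proves part 2. ∎

We write $\phi'=\partial_u\phi$. By part 1, the kernel in Lemma 1 has bounded derivatives of all orders along great circles. By interpolation, *the convergence in Lemma 1 also holds for these derivatives*.

**Lemma 3.** *Let $\ell=|\alpha|+\omega$. For odd $k$, $f'(\alpha)\asymp M\ell^{k-1}$ and $|f''(\alpha)|\lesssim M\ell^{k-2}$. For even $k$, $f''(\alpha)\asymp M\ell^{k-2}$ and $|f'(\alpha)|\lesssim M\ell^{k-1}$, and $\alpha f'(\alpha)\asymp M\alpha^k$ when $|\alpha|\ge\omega$.*

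*Proof.* The function $h(t)=\sum_{j\ge k}c_jc_j^\star t^j/j!$ is smooth on $[-1,1]$, since all derivatives of $\sigma$ are in $L^2$. With $z\sim S^{d-2}$,
$$f(\alpha)=M\,\mathbb Eh_\rho(T),\qquad h_\rho(t)=\rho^{-k}h(\rho t),\qquad T=\alpha+\lambda\sqrt{1-\alpha^2}\,z_1.$$
We have $\mathbb E|T|^j\asymp\ell^j$. For $j\le k$, we have $h_\rho^{(j)}(t)=c_kc_k^\star t^{k-j}/(k-j)!+O(\rho|t|^{k-j+1})$, and higher derivatives are $O(\rho)$. By (2),
$$\tfrac d{d\alpha}\mathbb Eg(T)=\mathbb Eg'(T)-\tfrac{\lambda^2\alpha}{d-1}\mathbb Eg''(T'),$$
where $T'$ uses $z\sim S^d$. Applying this once or twice gives, for $j=1,2$,
$$f^{(j)}(\alpha)=M\Big[\frac{c_kc_k^\star}{(k-j)!}\mathbb ET^{k-j}+O\big((\rho+\omega^2)\ell^{k-j}\big)\Big].$$
The claims follow by expanding $\mathbb ET^{k-j}$. ∎

### B.2 Concentrating the noise

The formula $H(w)=\mathbb S[y\phi(w\cdot x,s)]$ extends $H$ to the unit ball.

**Lemma 4.** *W.h.p., throughout the unit ball, $|H|+\|\partial H\|+\|\partial^2H\|\le C$ and $\|\partial^3H\|\le\sqrt d$. For each fixed $r>0$, w.h.p. $\|\partial^2H(w)-\partial^2H(w')\|\le C\sqrt r$ whenever $\|w-w'\|\le r$.*

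*Proof.* Replace $y$ by zero unless $|s|\le\log d$ and $|y|\le\log^{C'}d$. W.h.p. this changes no sample, and it changes the relevant expectations by less than any power of $d$.

For a unit vector $v$, we have $\partial^jH(w)[v^{\otimes j}]=\mathbb S[X_j]$, where $X_j=y\,\partial_u^j\phi(w\cdot x,s)(v\cdot x)^j$. By Lemma 2, the map $(w,v)\mapsto X_j$ is bounded and Lipschitz into $L^4$. By parts 1 and 3 of that lemma, the sub-exponential norms satisfy
$$\|X_j\|_{\psi_1}\le\Lambda:=d^{(k-2)/4}\log^{C''}d\quad(j\le2),\qquad\|X_3\|_{\psi_1}\le\Lambda\sqrt d.$$

Chain along nets of mesh $2^{-l}$ for $l\le C\log d$. The final approximation error is negligible, since the truncated summands are $\mathrm{poly}(d)$-Lipschitz. For $j\le2$, Lemma 11 with $t=Cld$ bounds level $l$ by $C(2^{-l}\sqrt l+l\Lambda\sqrt{d/n})$. The second terms sum to $o(1)$ by Assumption 2, and for $j=3$ they sum to $o(\sqrt d)$. Starting the chain at mesh $r$ gives the last claim. ∎

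From now until the proof of Theorem 2, $k$ is odd. For functions on $S^{N-1}$, define
$$\mathcal T(h)=\min_w\max\{\|\nabla h\|,\ \lambda_{\min}(\nabla^2h),\ \lambda_{\min}(-\nabla^2h)\},$$
$$\mathcal W_\delta(h,h_1,h_2)=\min_w\max\{\|\nabla h\|,\ \lambda_{\max}(\nabla^2h)+\delta,\ h_1+\delta,\ h_2+\delta\}.$$
If $\mathcal T$ is positive, every nearly critical point has a definite Hessian. If $\mathcal W_\delta$ is small, $h$ has an approximate stable maximum at which $h_1$ and $h_2$ are negative.

Let $G,G_1,G_2$ be independent Gaussian fields, independent of the data, with covariances $\xi(q)/N$, $\mathbb E[y^2\zeta^2]\xi'(q)/N$ and $q/N$ at overlap $q$. The linear field $G_2$ serves only to count minima.

**Lemma 5.** *For fixed $\varepsilon,\delta>0$, w.h.p.*
$$|\mathcal T(H_0)-\mathbb E\mathcal T(G)|\le\varepsilon,\qquad|\mathcal W_\delta(H_0,H_1,G_2)-\mathbb E\mathcal W_\delta(G,G_1,G_2)|\le\varepsilon.$$

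*Proof.* Write the norms and eigenvalues as extrema over unit tangent vectors. In $\mathcal T$, move the two minimizations over tangent vectors to the outside. Each functional is then a minimum of maxima. By Lemma 4 and (G1), we can restrict all vectors to nets of small fixed mesh, which have size $e^{O(d)}$. Truncate as in Lemma 4 and condition on $G_2$, which is harmless by Gaussian concentration. By Lemma 12, it suffices to match covariances.

The summands are $y\,D\phi_w$, where $D$ is a first or second derivative along a great circle of the equator, and $y\zeta\phi'(w\cdot x,s)$. Replacing $s$ by $s-\zeta^2/\sqrt d$ changes them by $O_*(d^{-1/2})$ and makes the $\phi$ factors independent of $(y,\zeta)$. Their means are $o(1)$, because $\mathbb E\phi_w=\mathbb E[y\zeta]=0$.

The differentiated form of Lemma 1 shows that the first family has limiting covariance $DD'\xi(w\cdot w')$. Since $\zeta\phi'$ is the derivative of $\phi_w$ along the meridian, it also shows that the second has limiting covariance $\mathbb E[y^2\zeta^2]\xi'(w\cdot w')$. The cross covariances tend to zero by Lemma 2(2), on reversing the sign of the component of $x$ orthogonal to $w^\star$. ∎

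### B.3 The Gaussian landscape

**Lemma 6.** *If $\tau>\tau_k$, there is $c>0$ such that $\mathcal T(G)\ge c$ w.h.p.*

*Proof.* If $\tau=\infty$, then $G$ is linear, $\nabla^2G=-G\,I$, and $\|\nabla G\|^2+G^2=\|\partial G\|^2\to1$, so the claim holds. Otherwise $B>F>0$ by Lemma 13. Put $3a=\gamma_*-2\sqrt F$. Let $\mathcal B_t$ be the set where neither $\nabla^2G\succeq tI$ nor $\nabla^2G\preceq-tI$ holds. Let $\varphi_\eta$ be the $N(0,\eta^2I/N)$ density on the tangent space, and set
$$Q=\int_{\mathcal B_{2a}}\varphi_\eta(\nabla G)\,{\det}_\iota(\nabla^2G)\,dw.$$
If $|\gamma|$ is within $a/2$ of $\gamma_*$, membership in $\mathcal B_{2a}$ forces $\sqrt F\|W\|\ge2\sqrt F+a/2$, which is exponentially unlikely. For other $\gamma$, the rate $\Sigma(\gamma)$ is negative and bounded away from zero. By (G2) and (G3), for a small fixed $\iota$ we have $\mathbb EQ\le e^{-cN}$, with $c>0$ independent of $\eta$.

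Suppose that $\|G\|_{C^3}\le C$ and that some $w_0\in\mathcal B_a$ has $\|\nabla G(w_0)\|\le\eta^2$. Let $A=\nabla^2G(w_0)$, and use normal coordinates $v$ at $w_0$. The Gaussian probability density
$${\det}_\iota(A)\,(2\pi\eta^2/N)^{-(N-1)/2}\exp\big(-N(\|Av\|^2+\iota^2\|v\|^2)/2\eta^2\big)$$
gives mass at least $1/2$ to $\{\|Av\|^2+\iota^2\|v\|^2\le2\eta^2\}$. For small $\eta$ this set lies in $\mathcal B_{2a}$. On it, $\|\nabla G\|^2\le\|Av\|^2+C_\iota\eta^3$. The regularized determinant and the volume element are at least $e^{-C_\iota\eta N}$ times their values at $w_0$. Thus $Q\ge e^{-C'_\iota\eta N}$. For small $\eta$, Markov's inequality makes this exponentially unlikely. ∎

For the subcritical case we need a second moment bound for a general mixture, in the notation of Section A.2.

**Lemma 7.** *Suppose $\xi'(0)=0$ and $F>B$. There is $c>0$, locally uniform in $F/B$, such that the following holds if $2\sqrt F<\gamma<2\sqrt F(1+c)$. First, $\Sigma(\gamma)>0$. Second, for fixed $a>0$ and small $\varepsilon>0$, the expected number of pairs of critical points with radial derivatives in $[\gamma,\gamma+1/N]$ and overlap in $[-\varepsilon,1-a]$ is at most $e^{2N\Sigma(\gamma)+O(\varepsilon N)+o(N)}$.*

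*Proof.* The first claim follows from $\Sigma(2\sqrt F)>0$. For the second, scale so that $B=1$. Fix $w,w'$ with overlap $r$, and write $g=\xi'(r)$, $g'=\xi''(r)$. Since $\xi$ has degree at least $3$, the pair $(\partial G(w),\partial G(w'))$ is nondegenerate, uniformly in the given range of $r$. In each direction orthogonal to $w,w'$, its covariance has determinant $(1-g^2)/N^2$.

Let $R$ be the reflection of $\operatorname{span}(w,w')$ that exchanges the two points. For $p$ in this plane with $p\cdot w=1$, the variable $p\cdot\partial G(w)+Rp\cdot\partial G(w')$ equals $2\gamma+O(1/N)$ at the pairs being counted. Its variance is
$$\tfrac2N\big[F+\|p\|^2+g\,p\cdot Rp+g'(p\cdot w')^2\big].$$
The minimum over $p$ is $2(F+\beta)/N$, where
$$\beta=\frac{1-g^2+g'(1-rg)}{1-rg+g'(1-r^2)}.$$
The in-plane density is therefore at most $e^{-N\gamma^2/(F+\beta)+o(N)}$.

Apart from one row and column, each conditional Hessian is a shifted GOE matrix. We bound the determinants by a Schur complement, Hölder's inequality and (G3). With $\mu^2=(1-g^2)/(1-r^2)$, the Kac–Rice exponent for pairs is then at most
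$$2\Sigma(\gamma)-\log\mu+\frac{\gamma^2(\beta-1)}{(F+1)(F+\beta)}.\tag{4}$$

Let $0\le r<1$. Convexity of $\xi'$ gives $1\le\mu^2\le F$, and the Schwarz–Pick lemma for $\xi'$ gives $g'\le\mu^2$. Hence $\operatorname{artanh}r-\operatorname{artanh}g$ is nondecreasing, from $0$ to $\frac12\log F$. Its hyperbolic cosine $\chi$ is at most $(F+1)/(2\sqrt F)$, and
$$\beta=\frac{\mu^2+g'\chi\mu}{\chi\mu+g'}\le\frac{\mu(1+\chi\mu)}{\chi+\mu}.$$
The right side is nondecreasing in $\chi$. Substituting the upper bound on $\chi$ gives
$$\frac{4F(\beta-1)}{(F+1)(F+\beta)}\le\frac{4F(\mu^2-1)}{(F+1)(\sqrt F+\mu)^2}\le\frac{\mu^2-1}{\mu^2+1}=\tanh\log\mu.$$
The second step uses $(\sqrt F+\mu)^2\ge4\sqrt F\mu$ and $\sqrt F+1/\sqrt F\ge\mu+1/\mu$.

The ratio of the second expression to $\log\mu$ is below $1$ for $\mu>1$. As $\mu\to1$ it tends to $8F/((F+1)(\sqrt F+1)^2)<1$. By compactness it is bounded away from $1$, so (4) is at most $2\Sigma(\gamma)$ when $c$ is small. Continuity of (4) covers $r\in[-\varepsilon,0]$. ∎

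**Proposition 8.** *If $\tau<\tau_k$, there is $\delta>0$ such that $\mathbb E\mathcal W_\delta(G,G_1,G_2)\to0$.*

*Proof.* Scale $G$ so that $\xi''(1)=1$, and suppose first that $\tau>0$. We use the quantities $A,B,D,a,b,\gamma,h,V$ of Lemma 14 at a value of $q$ slightly below $q_*$. Then $A>D$, $h+V<2$, and $\gamma$ is slightly above $2$.

Fix $m$ with $\|m\|^2=q$. Let $\mathbb P_m$ be the law conditioned on $\partial G(m)=a(A+D)m$. The *band* consists of the unit vectors $w=m+v$ with $v\perp m$. Under $\mathbb P_m$, the field $(G(w)-G(m))/(1-q)$ is centered and isotropic as a function of $v/\|v\|$, with mixture
$$t\mapsto\frac{\xi(q+(1-q)t)-\xi(q)-\xi'(q)(1-q)t}{(1-q)^2}.$$
This mixture has no linear term, and its first two derivatives at $1$ are $B<1$ and $1$. Lemma 7 therefore applies to it at $\gamma$. Write $\Sigma=\Sigma(\gamma)>0$, and fix a small $\varepsilon>0$.

*Step 1: critical points on the band are stable on the sphere.* Fix $w=m+v$, and condition also on $P_m^\perp\partial G(w)=\gamma v$. The conditional mean of $G$ is
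$$\bar G(u)=\frac aq(u\cdot m)\,\xi'(u\cdot m)+\frac b{1-q}(u\cdot v)\big[\xi'(u\cdot w)-\xi'(u\cdot m)\big].$$
Indeed, this function satisfies the constraints and is a combination of covariances with the conditioned variables. Changing $\gamma$ by $1/N$ changes it by $O(1/N)$. Since $a(A+D)=b(B+D)$,
$$\partial\bar G(w)=\gamma v+[a(A+D)+b(1-D)]m=\gamma w.$$
Only one coordinate of $\partial G(w)$ remains random, so $\partial G(w)=\gamma w+o(1)$ in probability.

Let $e$ be a unit tangent at $w$ in $\operatorname{span}(m,v)$, so that $(e\cdot m)^2=q(1-q)$. Let $i,j$ index an orthonormal basis of $\{m,v\}^\perp$. The conditional second derivatives are as follows.

- The block $(\partial_i\partial_jG)$ is a GOE matrix independent of the other entries.
- The entry $\partial_e^2G$ has mean $\partial_e^2\bar G(w)=h$ and variance $O(1/N)$.
- The entries $\partial_e\partial_jG$ are i.i.d. $N(0,V/N)$.

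For the last item, multiply all covariances by $N$. Before conditioning, $\partial_e\partial_jG(w)$ has variance $1$. Its covariances with $\partial_jG(m)$ and $\partial_jG(w)-\partial_jG(m)$ are $\pm D\,e\cdot m$. These two variables are independent, with variances $qA$ and $(1-q)B$.

Choose $0<2\delta_0<\gamma-2$. On the tangent space, the Schur complement of the GOE block in $(\gamma-2\delta_0)I-\partial^2G$ converges to
$$\gamma-2\delta_0-h-V\int\frac{\mu_{\rm sc}(dt)}{\gamma-2\delta_0-t}\ \ge\ 2-h-V>0.$$
Thus, with conditional probability tending to $1$,
$$\|\nabla G(w)\|\le\varepsilon,\qquad\nabla^2G(w)\preceq-\delta_0I,\qquad\|G\|_{C^3}\le C.\tag{5}$$

*Step 2: there are many such points.* Let $\mathcal N$ be the set of band critical points that satisfy (5) and have radial derivative in $[\gamma,\gamma+1/N]$. Since $\gamma>2$, the conditional band Hessian has spectrum bounded away from zero with probability tending to $1$. The semicircle law, Step 1 and Kac–Rice give $\mathbb E_m|\mathcal N|\ge e^{N\Sigma-o(N)}$.

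By (5), the points of $\mathcal N$ are separated by a constant independent of $\varepsilon$. In any finite set of unit vectors, the sum of the overlaps of all ordered pairs is nonnegative. The pairs with overlap below $-\varepsilon'$ are therefore at most $1/\varepsilon'$ times as numerous as the others. Lemma 7, with $\varepsilon'$ arbitrarily small, gives $\mathbb E_m|\mathcal N|^2\le e^{2N\Sigma+o(N)}$. By Paley–Zygmund,
$$\mathbb P_m(|\mathcal N|\ge e^{N\Sigma/2})\ge e^{-o(N)}.$$

*Step 3: making $G_1$ and $G_2$ negative.* On this event, discard at most half of $\mathcal N$ so that the points are also separated from each other's antipodes. Their distances in the canonical metrics of $G_1$ and $G_2$ are then at least $cN^{-1/2}$. Divide them into $e^{N\Sigma/5}$ groups of size at least $e^{N\Sigma/5}$.

By Sudakov's inequality and Gaussian concentration, each group contains a point with $G_1\le-\delta$ with probability tending to $1$. So at least half of the groups do, with probability tending to $1$. The same argument finds one of these points with $G_2\le-\delta$. Here $\delta\in(0,\delta_0]$ does not depend on $\varepsilon$.

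Hence $\mathbb P_m(\mathcal W_\delta\le\varepsilon)\ge e^{-o(N)}$. By (G1) and Gaussian concentration, $\mathbb P_m(\mathcal W_\delta>2\varepsilon)\le e^{-cN}$.

*Step 4: removing the conditioning.* The field $u\mapsto G(\sqrt q\,u)$ has parameters $q^2A>q^2D$ in Section A.2. Its value $\gamma_*=qa(A+D)$ is the radial derivative imposed by $\mathbb P_m$. Imposing a nearby value shifts $G$ by a small multiple of $(u\cdot m)\xi'(u\cdot m)$, so $\mathcal W_\delta>3\varepsilon$ remains exponentially unlikely. All other nonnegative radial derivatives have a strictly negative rate.

By (3), the expected number of critical points of this field with nonnegative radial derivative, counted on the event $\{\mathcal W_\delta>3\varepsilon\}$, is exponentially small. Since $G$ is odd, at least one such critical point always exists. So $\mathbb P(\mathcal W_\delta>3\varepsilon)\to0$. As $\mathcal W_\delta\ge0$ concentrates about its mean, the claim follows.

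If $\tau=0$, then $\xi$ has no linear term. We use the whole sphere as the band, with no conditioning and with $\gamma$ slightly above $2$. Then (5) follows from (G1) and (G2), and Steps 2 and 3 finish the proof. ∎

### B.4 The slope at the critical points of the noise

**Lemma 9.** *If $\mathcal T(h)>\varepsilon_0>0$, the critical points of $h$ are one maximum $w_+$ and one minimum $w_-$. If $\|\nabla h(w)\|\le\varepsilon_0$, then $\|w-w_\pm\|\le\|\nabla h(w)\|/\varepsilon_0$, where the sign is $+$ if $\nabla^2h(w)\prec0$ and $-$ otherwise.*

*Proof.* All critical points are nondegenerate extrema. The sphere with the finitely many minima removed is connected, and it is the disjoint union of the open basins of the maxima. So there is one maximum, and likewise one minimum.

Start gradient ascent from $w$ if the Hessian is negative definite, and gradient descent otherwise. The gradient norm decays at rate at least $\varepsilon_0$, and by continuity the Hessian keeps its sign. The path has length at most $\|\nabla h(w)\|/\varepsilon_0$. ∎

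For $\tau>\tau_k$, Lemmas 5 and 6 show that w.h.p. Lemma 9 applies to $H_0$, with a constant $\varepsilon_0$. Off this event we let $w_\pm$ be a fixed point of the equator.

**Lemma 10.** *If $\tau>\tau_k$, then $\mathbb E\,H_1(w_\pm)^2\lesssim\omega^2$.*

*Proof.* We treat $w_+$, as the proof for $w_-$ is the same. Note that $\rho\lesssim\omega$ and $\sqrt{d/n}\le d^{-1/4}\lesssim\omega$. All quantities below have polynomially bounded moments, so the failure of a high probability event does not affect $O_*$ bounds.

Let $\tilde H$ be $H$ without its first summand, and define $\tilde w$ from $\tilde H$ as $w_+$ was defined from $H$. The preceding lemmas apply to $\tilde H$. Let $R=(-\nabla^2\tilde H_0(\tilde w))^{-1}$, extended by zero on $\operatorname{span}(w^\star,\tilde w)$ and set to zero on the exceptional event for $\tilde H$. Write $(x,y)$ for the first sample, which is independent of $(\tilde w,R)$. Evaluate $\phi'$ and $\phi''$ at $(\tilde w\cdot x,s)$.

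At $\tilde w$, the first summand has gradient $O_*(n^{-1/2})$ and Hessian $O_*(\sqrt{d/n})$. Lemma 9 gives $\Delta:=w_+-\tilde w=O_*(n^{-1/2})$. Expand $\nabla H_0(w_+)=0$ about $\tilde w$, using $\|\partial^3\tilde H\|\le\sqrt d$. This gives
$$\Delta=(nd)^{-1/2}y\phi'Rx+O_*(\sqrt d/n).$$

Let $\psi(w)$ be $y\zeta\phi'(w\cdot x,s)$ minus its mean. The mean is constant on the equator, so
$$\psi(w_+)=\psi(\tilde w)+(nd)^{-1/2}y^2\zeta\,\phi'\phi''\,x^\top Rx+O_*(d/n).$$
Let $\mathbb E_1$ average over the first sample. Then $\mathbb E_1\psi(\tilde w)=0$. Reversing the component of $x$ orthogonal to $w^\star$ preserves $y$, $\zeta$, $s$ and $x^\top Rx$. By Lemma 2(2), it reverses the sign of $\phi'\phi''$ up to an error $O_*(\omega)$. Therefore
$$\mathbb E_1\psi(w_+)=O_*(\omega\sqrt{d/n}).$$

Let $Y=H_1(w_+)$ and $\tilde Y=\tilde H_1(\tilde w)$. By Lemma 4, $Y-\tilde Y=O_*(n^{-1/2})$. Exchangeability of the samples gives
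$$\mathbb EY^2=\sqrt{n/d}\,\Big(\mathbb E[\psi(w_+)\tilde Y]+\mathbb E[\psi(w_+)(Y-\tilde Y)]\Big)\lesssim\omega\|Y\|_{L^2}+d^{-1/2}.$$
Hence $\|Y\|_{L^2}\lesssim\omega$. ∎

### B.5 Locating the critical points

We work on the event of Lemma 4. On the tangent space at $w$,
$$\nabla\Phi=f'(\alpha)P_w^\perp w^\star+O(1),\qquad\nabla^2\Phi=f''(\alpha)(P_w^\perp w^\star)^{\otimes2}-\alpha f'(\alpha)I+O(1).\tag{6}$$

**Proof of Theorem 1(a).** By (1), $M\to\infty$. By (6) and Lemma 3, every critical point either has $\alpha=o(1)$ or lies within $O(1/M)$ of $\pm w^\star$. Moreover, $\Phi$ is strictly concave on a small fixed cap about $w^\star$ and strictly convex on the opposite cap. Each cap thus contains at most one critical point. Since $\Phi$ has a maximum and a minimum, it remains to exclude $\alpha=o(1)$.

If $\tau<\tau_k$, then $f'\gtrsim M\omega^{k-1}\to\infty$ by (1), which excludes it.

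If $\tau>\tau_k$, suppose that $w=\sqrt{1-\alpha^2}\,\bar w+\alpha w^\star$ is critical, with $\alpha=o(1)$ and $\bar w$ on the equator. Then $v\cdot\partial H(w)=0$ for every $v\perp w^\star,\bar w$, so $\|\nabla H_0(\bar w)\|\lesssim|\alpha|$. By Lemma 9, $\|w-w_\pm\|\lesssim|\alpha|$ for one choice of sign. The derivative along the meridian also vanishes, so
$$M(|\alpha|+\omega)^{k-1}\lesssim|H_1(w_\pm)|+|\alpha|.$$
This forces $M\omega^{k-2}\lesssim1+\max_\pm|H_1(w_\pm)|/\omega$. By (1) and Lemma 10, the probability of this event tends to zero. ∎

**Proof of Theorem 1(b) for $\tau<\tau_k$.** Here $M\asymp\sqrt{n/d}\to\infty$, while $f'(0)\to0$ by (1). Take $\delta$ from Proposition 8, a small fixed $r$, and $\varepsilon=\delta r/8$. By Lemma 5, w.h.p. $\mathcal W_\delta(H_0,H_1,G_2)\le\varepsilon$. Let $w_0$ attain this minimum, and let $K$ be the closed geodesic ball of radius $r$ about $w_0$ in the equator.

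By Lemma 4, if $r$ is small enough, then on $K$
$$\nabla^2H_0\preceq-\tfrac\delta2I,\qquad H_1\le-\tfrac\delta2,\qquad G_2\le-\tfrac\delta2.$$
In particular, $H_0\le H_0(w_0)-\delta r^2/8$ on the boundary of $K$. Put $\eta=M^{-1/(2k)}$, and maximize $\Phi$ over
$$\{\sqrt{1-\alpha^2}\,\bar w+\alpha w^\star:\ \bar w\in K,\ -\eta\le\alpha\le0\}.$$
The maximizer cannot lie on any part of the boundary:

- If $\bar w$ is on the boundary of $K$, then $\Phi\le\Phi(w_0)-\delta r^2/8+O(\eta)$, because $f$ is increasing.
- If $\alpha=-\eta$, then $f(0)-f(-\eta)\gtrsim M\eta^k\to\infty$, while $H$ is bounded.
- If $\alpha=0$, then $\partial_\alpha\Phi=H_1+f'(0)<0$, so decreasing $\alpha$ increases $\Phi$.

The maximizer is therefore a local maximum of $\Phi$ on $S^{d-1}$, with $|\alpha|\le\eta$ and $G_2(\bar w)\le-\delta/2$.

Let $S$ be the set of projections $\bar w$ of all local maxima with $|\alpha|\le\eta$. It is independent of $G_2$. If a maximal $c$-separated subset of $S$ has fewer than $e^{cd}$ points, a union bound gives $\inf_SG_2\ge-2\sqrt c-2c$ with conditional probability tending to $1$. For small $c$ this contradicts the previous paragraph, which proves the count. ∎

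**Proof of Theorem 1(b) for $\tau>\tau_k$.** Since $n\ge d^{k/2}$ and $n/n^\star\to0$, we have $\tau=\infty$ and $\xi(q)=q$. Let $D^2$ be the second derivative along any great circle. The differentiated form of Lemma 1 gives $D^2\phi_w+\phi_w\to0$ uniformly in $L^2$, and hence in every $L^p$ by Lemma 2. Lemma 11 on nets of fixed mesh, together with Lemma 4, gives
$$\sup_w\|\nabla^2H(w)+H(w)I\|\to0\quad\text{in probability}.$$
Since $\nabla^2H_0(w_+)\preceq-\varepsilon_0I$, the full Hessian satisfies $\nabla^2H\preceq-\frac12\varepsilon_0I$ near $w_+$.

By (1), $M\omega^{k-2}\to0$. Choose $L\to\infty$ so slowly that $L\omega\to0$ and $M(L\omega)^{k-2}\to0$. By Lemma 3, $\nabla^2\Phi\preceq-\frac14\varepsilon_0I$ on the ball of radius $L\omega$ about $w_+$. By Lemma 10, $\|\nabla\Phi(w_+)\|=|H_1(w_+)+f'(0)|=o(L\omega)$ in probability. So the interior of this ball contains a local maximum, and it has $|\alpha|\le L\omega$. ∎

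**Proof of Theorem 2.** The hypothesis says that $M\omega^{k-2}\to\infty$. By (6) and Lemma 3, critical points again have $\alpha=o(1)$ or lie within $O(1/M)$ of $\pm w^\star$. In the first case, the second derivative along the meridian is $(1-\alpha^2)f''-\alpha f'+O(1)\to+\infty$, so the point is not a local maximum. On a small fixed cap about either pole we have $\nabla^2\Phi\preceq-cMI$, and the gradient at the pole is $O(1)$. Each cap therefore contains exactly one local maximum. ∎

## C Concentration Inequalities

**Lemma 11.** *Let $(X_i)_{i\in I}$ be functions of one sample, with $|I|\le e^t$, $\|X_i\|_{L^4}\le a$ and $\|X_i\|_{\psi_1}\le\Lambda$. With probability at least $1-2e^{-t}$,*
$$\max_i|\mathbb S[X_i]|\le C\big(a\sqrt{t/d}+\Lambda t/\sqrt{nd}\big).$$

*Proof.* By Cauchy–Schwarz, $\mathbb E|X_i|^p\le a^2(\mathbb E|X_i|^{2p-4})^{1/2}\le p!\,a^2(C\Lambda)^{p-2}$ for $p\ge2$. Apply Bernstein's inequality and a union bound. ∎

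**Lemma 12.** *Let $I$ have size $e^{O(d)}$ and be partitioned into blocks. For a fixed $b\in\mathbb R^I$, let $\mathcal M(a)=\min_{\text{blocks }J}\max_{i\in J}(a_i+b_i)$. Suppose that $n/d\to\infty$, $\|X_i\|_{L^8}\le C$, and $\max_i\|X_i\|_{\psi_1}=o(\sqrt{n/d})$. Let $\Gamma$ be a centered Gaussian vector such that $d\operatorname{Cov}\Gamma-\operatorname{Cov}X\to0$ uniformly in the entries. Then for each $\varepsilon>0$, w.h.p. $|\mathcal M(\mathbb S[X])-\mathbb E\mathcal M(\Gamma)|\le\varepsilon$, uniformly in $b$.*

*Proof.* Let $X^K$ be $X$ clipped to $[-K,K]$. Then $\|X_i-X_i^K\|_{L^4}\le C/K$. Clipping changes the covariances by $O(1/K)$. By Lemma 11, w.h.p. it changes $\mathcal M(\mathbb S[X])$ by $O(1/K)+o(1)$. McDiarmid's inequality concentrates $\mathcal M(\mathbb S[X^K])$ about its mean, with failure probability $e^{-c\varepsilon^2d/K^2}$. It remains to compare the means.

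The function
$$\mathcal M_\beta(a)=-\frac1{\beta d}\log\sum_J\Big(\sum_{i\in J}e^{\beta d(a_i+b_i)}\Big)^{-1}$$
is within $O(1/\beta)$ of $\mathcal M$. Its second and third derivative tensors have entrywise $\ell^1$ norms $O(\beta d)$ and $O(\beta^2d^2)$. Let $a_t=\sqrt t\,\mathbb S[X^K]+\sqrt{1-t}\,\Gamma$. Integrate by parts in $\Gamma$, and Taylor expand in each summand of $\mathbb S[X^K]$, whose entries are at most $2K/\sqrt{nd}$. This gives
$$\frac d{dt}\mathbb E\mathcal M_\beta(a_t)=\tfrac12\mathbb E\big\langle\partial^2\mathcal M_\beta(a_t),\ d^{-1}\operatorname{Cov}X^K-\operatorname{Cov}\Gamma\big\rangle+O\big(\beta^2K^3\sqrt{d/n}\big).$$
The right side is $O(\beta/K)+o(1)$. Choose $\beta$ large, and then $K$ large. ∎

## D Additional Technical Lemmas

In this section $k$ is odd and $\xi(q)\propto\mathbb E(q+\sqrt\tau Z)^k$.

**Lemma 13.** *The ratio $\xi''(1)/\xi'(1)$ decreases strictly from $k-1$ to $0$ as $\tau$ increases. It equals $1$ exactly at $\tau_k$, and $\tau_k>1$ for $k\ge5$.*

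*Proof.* The ratio is the mean of $k-1-2j$ under the weights $\binom{k-1}{2j}(2j-1)!!\,\tau^j$, which gives the first two claims. The numbers $P_j=\mathbb E(1+Z)^j$ satisfy $P_{k-1}=P_{k-2}+(k-2)P_{k-3}<(k-1)P_{k-2}$ for $k\ge5$. So the ratio exceeds $1$ at $\tau=1$. ∎

**Lemma 14.** *Let $0<\tau<\tau_k$, and normalize so that $\xi''(1)=1$. For $q\in(0,1)$ define*
$$A=\frac{\xi'(q)}q,\quad B=\frac{\xi'(1)-\xi'(q)}{1-q},\quad D=\xi''(q),\quad a=A^{-1/2},\quad b=a\,\frac{A+D}{B+D},\quad\gamma=b(1+B),$$
$$h=2D[(1-q)a+qb]+q(1-q)\xi'''(q)(a-b),\qquad V=1-D^2\Big(\frac{1-q}A+\frac qB\Big).$$
*There is $q_*\in(0,1)$ such that $\gamma>2$ on $(0,q_*)$, and at $q_*$ we have $\gamma=2$, $A>D$ and $h+V<2$.*

*Proof.* We first show that $\xi''$ is log-concave on $(0,\infty)$. Up to scaling it is $p(t)=\mathbb E(t+Z)^{k-2}$, which solves $p''+tp'=(k-2)p$. The logarithmic derivative $l=p'/p>0$ then satisfies $l''=-l-(t+2l)l'$. Since $p$ has a simple zero at the origin, $l'<0$ near $0$. At a first zero of $l'$ we would have $l''\ge0$, whereas $l''=-l<0$. Hence $l'<0$ throughout.

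As $B$ is the average of $\xi''$ over $[q,1]$, we have $D<B<1$, and log-concavity gives $B\ge\int_0^1D^t\,dt$. Lazarević's inequality $(\sinh t/t)^3\ge\cosh t$, applied with $D=e^{-2t}$, yields $B^3\ge D(1+D)/2$. In particular,
$$D<B^2\qquad\text{and}\qquad D\le2B^3.\tag{7}$$

As $q\to0$, both $A$ and $\gamma$ tend to infinity. Near $q=1$ we have $A<D$ by Lemma 13. At the first $q$ with $A=D$, we have $\gamma=2\sqrt D(1+B)/(B+D)$. This is less than $2$, because $(1-\sqrt D)(B-\sqrt D)>0$. The first solution $q_*$ of $\gamma=2$ therefore exists and has $A>D$.

At $q_*$, we have $b=2/(1+B)$ and $1/a+Da=b(B+D)$, with $Da^2<1$. Put
$$J=\sqrt{(B-D)^2-D(1-B)^2},\qquad E=1-b^2B=\frac{(1-B)^2}{(1+B)^2}.$$
Solving the quadratic gives $1/a=(B+D+J)/(1+B)$. The same equation gives $(a-b)(1/a-Db)=E$, so
$$a-b=\frac{E(1+B)}{B-D+J}>0.$$
Now
$$2-h-V=(1-q)(1-Da)^2+q\Big[E+\frac{(bB-D)^2}B-(1-q)\xi'''(q)(a-b)\Big],$$
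and we show that the bracket is positive.

By (7), $bB-D\ge B(1-B)(2+B)/(1+B)$. So the first two terms of the bracket total at least $E(1+2B)^2$. Convexity of $\xi''$ gives $(1-q)\xi'''(q)\le2(B-D)$, and (7) gives $J^2/(B-D)^2\ge1-D/B^2\ge1-2B$. The subtracted term is therefore at most
$$E\,\frac{2(1+B)}{1+J/(B-D)}\le E\min\Big\{2+2B,\ \frac{1+B}{1-B}\Big\}.$$
If $B\ge1/3$, then $2+2B<(1+2B)^2$. If $B\le1/3$, then $(1+B)/(1-B)\le1+3B<(1+2B)^2$. In both cases the bracket is positive. ∎
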